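\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathbb S^1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbf E}
\newcommand{\hI}{\mathrm{I}}
\newcommand{\hII}{\mathrm{II}}
\newcommand{\hIII}{\mathrm{III}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ai}{Ai}

\title{\bf The Price of the Output Head:\\ Sharp Approximation Errors for Circular Engression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circular engression turns the output of a stochastic network into an angle through an $\mathrm{atan2}$, a modulo, or a sigmoid head. Its guarantees assume that the model contains the true conditional law, which can be impossible for topological reasons. We determine what this costs. For smooth conditional densities and scoring kernels of finite smoothness, we compute, for each head, the limit of $L^2$ times the least excess energy score among generators that are $L$-Lipschitz in the covariates. The three limits minimize one functional over three sets of vector fields, and the functional is explicit for the chordal score. For post-additive models with arbitrary noise, the limit for the first two heads is a noise constant times the Dirichlet energy of a winding mismatch. Analytic kernels give faster rates, with an exponent equal to two divided by a harmonic measure, while the circular CRPS can miss the defect altogether. For a noise-free response equal to a circular covariate, the three heads have errors $0$, $2/\{\pi(L+1)^2\}$, and asymptotically an explicit multiple of $L^{-4/3}$.
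\end{abstract}

\section{Introduction}

Wind directions and object poses are angles, and so are many of the variables used to predict them. The ANGLE method of \citet{angle} learns the conditional law of such a response by training a generator $g(x,\varepsilon)$ under a generalized circular energy score (GCES). Its last layer is one of three heads: (I) the $\mathrm{atan2}$ of a planar output, (II) a real output reduced modulo $2\pi$, or (III) a sigmoid scaled to $(0,2\pi)$. The population guarantee and the rotational equivariance in that paper are proved under correct specification, and the heads are compared by experiment. We ask a question that this leaves open: \emph{how much score does each head necessarily lose, when the sensitivity of the generator to its covariates is bounded by $L$?}

As a motivating example, let $X$ be uniform on the circle, let $Y=X$, and use the chordal score. Head I can fit this law exactly. A continuous real output cannot, because it must undo one full turn somewhere. A point predictor with head II therefore has a seam, which costs $4/\{\pi(L+1)\}$. A generator can place its seam at random, and the cost falls to $2/\{\pi(L+1)^2\}$. Thus the best generator is random although the data are not. A sigmoid head can move its seam away from the origin only by making the output wait at the end of its range. Balancing the two errors leads to Airy's equation and a cost of about $0.498\,L^{-4/3}$. Such obstructions also arise without circular covariates, for instance for the direction of a flow around a vortex.

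Our contributions are as follows.
\begin{enumerate}
\item[(a)] \textit{A sharp limit for all three heads.} For smooth conditional densities, with any number of covariates and no condition on the shape of the supports, we find the exact coefficient of $L^{-2}$ in the approximation error (Theorem~\ref{thm:main}).
\item[(b)] \textit{Additive noise and symmetric objects.} For post-additive models with any noise law and any proper kernel, we give bounds at finite $L$ and identify the limit for heads I and II as a Dirichlet energy (Theorem~\ref{thm:post}). This includes symmetric objects, for which the $\mathrm{atan2}$ head also fails.
\item[(c)] \textit{The role of the kernel.} For analytic kernels we find the exact exponent of $L^{-1}$, which can be any number greater than two. We also show that the circular CRPS can give a perfect score to a generator that produces impossible angles (Theorem~\ref{thm:kernel}).
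\item[(d)] \textit{A solved benchmark.} We prove the four statements of the motivating example, with their constants (Theorem~\ref{thm:identity}).
\end{enumerate}

\subsection{Background}

Engression is due to \citet{shen}. The error analysis of \citet{huang} assumes a H\"older continuous true generator, whose existence is the issue here. \citet{zhou} drew attention to discontinuous representations of rotations. The closest precursor of our question is \citet{xiang}, who prove that a continuous real-valued angle predictor errs by $\pi$ at some input, and that symmetric inputs defeat continuous representations of three-dimensional rotations. These are worst-input statements about deterministic maps. For unconditional generators that are Lipschitz in the noise, \citet{tanielian} and \citet{salmona} show that mass must be placed between separated modes, and deduce one-sided bounds on precision, total variation and Kullback--Leibler divergence. Our lower bounds share that basic observation, but our constraint is in the covariate and the target may be unimodal.

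Exact representation of Markov kernels by random continuous or smooth maps was studied by \citet{blumenthal}, \citet{quas} and \citet{jost}, under positivity or geometric conditions on the supports. The quantile construction that we use is classical; see \citet{zmarrou} for circle kernels, and \citet{delon} for the free additive constant in a circular distribution function. We measure the distance to the representable laws when exact representation fails. To our knowledge, neither the rates nor the constants were known for any of the heads.

\subsection{Organization and Notations}

Sec.~\ref{sec:method} defines the loss and the model classes, Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

Let $\Sc=\R/2\pi\Z$, let $U$ be its uniform law, and let $\iota=\sqrt{-1}$. The covariate space is $\X=K\times(\Sc)^{d_C}$ with the flat metric, where $K\subset\R^{d_E}$ is compact and convex with non-empty interior. Either factor may be absent. The covariate $X$ has a continuous, strictly positive density $w$, and $P_x$ is the law of $Y$ given $X=x$. Write $x=(x_E,x_C)$ and $\widetilde\X=K\times\R^{d_C}$, and identify $k\in\R^{d_C}$ with $(0,k)$. A function is \emph{periodic} if it has period $2\pi$ in each of its circular arguments. For a signed measure $\mu$ and a function $f$ on $\Sc$, put $\widehat\mu(r)=\int e^{-\iota ry}d\mu$, $f_r=\int e^{-\iota ry}f\,dU$ and $\bar f=f_0$. The \emph{gaps} of a closed set $S\subset\Sc$ are the components of its complement, and the gaps of a law are those of its support. The constant $C$ may change from line to line and never depends on $L$.

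\section{Methodology}\label{sec:method}

The GCES of a forecast $Q$ at $y$ is $\E\mathcal F(\mathrm d(y,Y'))-\frac12\E\mathcal F(\mathrm d(Y',Y''))$, where $\mathrm d$ is the geodesic or chordal distance and $Y',Y''$ are independent draws from $Q$. We consider continuous proper scores of this form, that is,
\[
\mathcal F(\mathrm d(y,y'))=\text{constant}-2\sum_{r\ne0}a_re^{\iota r(y-y')},\qquad a_r=a_{-r}\ge0,\qquad A:=\sum_{r\neq0}a_r\in(0,\infty).
\]
The chordal score has $\mathcal F(\mathrm d(y,y'))=2|\sin((y-y')/2)|$, so $a_r=2/\{\pi(4r^2-1)\}$ and $A=2/\pi$. The circular CRPS of \citet{grimit} has $a_r=1/(\pi r^2)$ for odd $r$ and $a_r=0$ for even $r$. Define the rotation-invariant seminorms
\[
\|\mu\|^2=\sum_{r\ne0}a_r|\widehat\mu(r)|^2,\qquad \|f\|_*^2=\sum_{r\ne0}|f_r|^2/a_r\qquad(0/0=0),
\]
with inner products $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_*$. The first is at most $\sqrt A$ times the total variation norm, and is continuous along weakly convergent sequences. For continuous $f$ with $\|f\|_*<\infty$ and $\mu$ of total mass zero, $|\int f\,d\mu|\le\|f\|_*\|\mu\|$. If $Q_x$ is the law of $g(x,\varepsilon)$, the expected score of $g$ exceeds that of the true law by
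\[
\Err(g)=\int_\X\|Q_x-P_x\|^2w(x)\,dx .
\]

\subsection{Model Classes}

\begin{definition}
For $k\in\Z^{d_C}$, the class $\M_{L,k}$ consists of the generators $g=G\bmod2\pi$ such that $G(x,\varepsilon)$ is real and measurable and, for every $\varepsilon$, the map $G(\cdot,\varepsilon)$ is $L$-Lipschitz on $\widetilde\X$ with $G(x,\varepsilon)-k\cdot x$ periodic. The noise is independent of $X$ and may have any law on any space. Set
\[
\M_L^{\hI}=\bigcup_k\M_{L,k},\qquad \M_L^{\hII}=\M_{L,0},\qquad \M_L^{\hIII}=\{g\in\M_{L,0}:0<G<2\pi\}.
\]
The infima of $\Err$ over these classes are denoted by $\Err_{L,k}$ and $\Err_L^\star$, $\star\in\{\hI,\hII,\hIII\}$.
\end{definition}

We call $k$ the winding vector. An $\mathrm{atan2}$ network belongs to $\M_L^{\hI}$ if its planar output is jointly continuous, is $L_0$-Lipschitz in $x$ and has length at least $L_0/L$, and its noise space is connected. The next lemma describes the laws that these classes generate.

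\begin{definition}
An \emph{$L$-potential} with winding vector $k$ is a measurable function $\Phi$ on $\widetilde\X\times\R$, non-decreasing and right-continuous in $y$, such that $\Phi(x,y)-(y-k\cdot x)/2\pi$ is periodic and
\begin{equation}\label{eq:cone}
\Phi(x,y)\le\Phi(x',y+L|x-x'|)\qquad\text{for all }x,x',y.
\end{equation}
\end{definition}

For $\Phi$ of class $C^1$, condition \eqref{eq:cone} is equivalent to $|\nabla_x\Phi|\le L\,\partial_y\Phi$. In words, moving probability past an angle requires density at that angle.

\begin{lemma}\label{lem:potential}
A family $(Q_x)$ is generated by a member of $\M_{L,k}$ if and only if $Q_x=\partial_y\Phi(x,\cdot)$ for an $L$-potential with winding vector $k$. Scalar uniform noise always suffices. For a member of $\M_L^{\hIII}$ one can take $\Phi(x,0)=0$. Conversely, a continuous $L$-potential with $k=0$ and $\Phi(x,0)=0$ comes from a member of $\M_L^{\hIII}$.
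\end{lemma}

\section{Approximation Error of the Output Heads}\label{sec:results}

\subsection{Smooth Conditional Densities}

\begin{assumption}\label{ass:smooth}
For some integer $s\ge1$ we have $\inf_{r\neq0}r^{2s}a_r>0$, and $P_x$ has a density $p(x,y)$ of class $C^{s+1}$ on $\X\times\Sc$.
\end{assumption}

For the chordal score this asks only that $p$ be $C^2$. Gaps may open, close or merge as $x$ varies, and there may be infinitely many. Put
\[
F(x,y)=\int_0^yp(x,z)\,dz,\qquad J=\nabla_xF .
\]
For a non-empty closed set $S\subset\Sc$ and a bounded function $v\ge0$, define
\begin{equation}\label{eq:N}
N_S(v)=\inf\big\{\|\sigma\|:\ \sigma(\Sc)=0,\ \ \sigma\ge v\,dy\text{ on }\Sc\setminus S\big\},
\end{equation}
where $\sigma$ ranges over finite signed measures. This is the least cost of filling the gaps to height $v$ with mass taken from $S$. Write $N_x$ for $N_{\supp P_x}$. The heads enter only through the sets of vector fields
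\[
\mathcal B^{\hIII}=\{0\},\qquad \mathcal B^{\hII}=\{\nabla c:c\in C^1(\X)\},\qquad \mathcal B^{\hI}=\mathcal B^{\hII}+(2\pi)^{-1}\Z^{d_C}.
\]

\begin{theorem}[Sharp approximation error]\label{thm:main}
Under Assumption~\ref{ass:smooth}, for each $\star\in\{\hI,\hII,\hIII\}$,
\[
\lim_{L\to\infty}L^2\Err_L^\star=V^\star:=\inf_{B\in\mathcal B^\star}\int_\X N_x\big(|J(x,\cdot)+B(x)|\big)^2\,w(x)\,dx<\infty .
\]
\end{theorem}

The difficulty lies in the lower bound. A law within $O(1/L)$ of the truth can have a potential whose gradient is far from $J+B$. We remove these oscillations by an averaging that preserves \eqref{eq:cone}, at a scale too fine to fill the gaps.

For $x$ in the interior of $\X$, the gradient $\nabla_xp$ vanishes wherever $p$ does. Hence $J(x,\cdot)$ is constant on each gap, and the following lemma makes the integrand explicit for the chordal score. Let $T(\ell)=16\tan(\ell/4)-4\ell$.

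\begin{lemma}[Chordal filling cost]\label{lem:chordal}
Consider the chordal score. Let the gaps of $S$ have lengths $\ell_j<2\pi$, and let $v$ equal $v_j$ on the $j$th gap. Then
\[
N_S(v)^2=\min_{\lambda\in\R}\Big\{8\pi\lambda^2+\sum_jT(\ell_j)(v_j-\lambda)_+^2\Big\}.
\]
In particular,
\begin{equation}\label{eq:tau}
N_S\Big(\frac1{2\pi}\Big)^2=\frac2\pi\cdot\frac{\sum_jT(\ell_j)}{8\pi+\sum_jT(\ell_j)} .
\end{equation}
\end{lemma}

\begin{corollary}\label{cor:examples}
Consider the chordal score.
\begin{enumerate}
\item[(A)] Let $Y=m(X)+\eta$, where $m:\X\to\Sc$ is $C^2$ and $\eta$ is independent of $X$ with a $C^2$ density $p_0$. With $\tau$ the value of \eqref{eq:tau} for $S=\supp p_0$,
\[
V^{\hIII}=4\pi^2\tau\int_\X p_0(-m(x))^2\,|\nabla m(x)|^2\,w(x)\,dx .
\]
\item[(B)] Let $\X$ be the unit disc, let $w$ be radial, and let $Y=\arg(X+\eta)$. Suppose that $\eta$ is independent of $X$ and has a smooth radial density, positive exactly on $\{|z|<r_0\}$, where $r_0<1$. With $\tau(r)$ the value of \eqref{eq:tau} for one gap of length $2\pi-2\arcsin(r_0/r)$,
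\[
V^{\hI}=V^{\hII}=2\pi\int_{r_0}^1\tau(r)w(r)\frac{dr}r .
\]
This is asymptotic to $4w(0)\log(1/r_0)$ as $r_0\to0$.
\end{enumerate}
\end{corollary}

Part (A) shows that the error of the sigmoid head depends on the reference direction, even with Euclidean covariates. Part (B) is a smooth, rotationally symmetric version of simulation setting 1.1 of \citet{angle} with bounded noise. No Lipschitz generator is correctly specified for it. The logarithm is the vortex energy familiar from Ginzburg--Landau theory \citep{bbh}.

\subsection{Post-additive Noise Models}

For post-additive models we can drop the assumptions on the kernel and on the noise.

\begin{assumption}\label{ass:post}
$Y=m(X)+\eta\bmod2\pi$, where $\eta\sim\nu$ is independent of $X$. For some integer $q\ge1$, the law $\nu$ on $\Sc$ is invariant under rotation by $2\pi/q$, and $m(x)=\alpha\cdot x+m_0(x)$ with $m_0\in C^1(\X)$ and $\alpha\in q^{-1}\Z^{d_C}$.
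\end{assumption}

The usual model has $q=1$. Fractional winding occurs for an object with $q$-fold symmetry, whose image returns to its starting point after a turn of $2\pi/q$. Let $M=\max|\nabla m|$ and $w_0=\mathrm{vol}(\X)\min w$. For $t\in[0,1]$ and $\gamma\in\R^{d_C}$, define
\begin{align*}
\rho(t)&=\min\{\|R-\nu\|:R\text{ is a probability measure and }R\ge tU\},\\
H(\gamma)&=\inf_{c\in C^1(\X)}\int_\X|\gamma+\nabla c|^2w\,dx,\qquad\qquad \tau=N_{\supp\nu}(1/2\pi)^2 .
\end{align*}
Let $\omega_\gamma$ be the element of least norm in the $L^2(w)$-closure of $\{\gamma+\nabla c\}$. This is the weighted harmonic field with the periods of $\gamma$. For uniform $w$, it equals $\gamma$ and $H(\gamma)=|\gamma|^2$.

\begin{theorem}[Cost of a winding mismatch]\label{thm:post}
Let Assumption~\ref{ass:post} hold, fix $k\in\Z^{d_C}$, and put $\gamma=\alpha-k$.
\begin{enumerate}
\item[(A)] For $L>M+|\gamma|$,
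\[
w_0\,\rho\Big(\frac{|\gamma|}{L+M}\Big)^2\le\Err_{L,k}\le\rho\Big(\frac{|\gamma|}{L-M}\Big)^2 .
\]
\item[(B)] For every $L$ we have $\Err_{L,k}\ge\tau H(\gamma)/(L+M)^2$, and $L^2\Err_{L,k}\to\tau H(\gamma)$. Consequently,
\[
L^2\Err_L^{\hII}\to\tau H(\alpha),\qquad L^2\Err_L^{\hI}\to\tau\min_{k\in\Z^{d_C}}H(\alpha-k).
\]
\item[(C)] If $\nu=\delta_0$, then $\tau=A$. In this case, the laws $Q^L_x$ of any $g_L\in\M_{L,k}$ with $L^2\Err(g_L)\to AH(\gamma)$ satisfy
\[
\int_\X\big\|L(Q_x^L-P_x)-|\omega_\gamma(x)|\,(U-P_x)\big\|^2w(x)\,dx\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

By (C), to first order in the score norm, a nearly optimal generator answers a noise-free problem with a uniformly random angle with probability $|\omega_\gamma(x)|/L$. This uncertainty comes entirely from the architecture. Part (A) is also informative when $\nu$ has a positive continuous density $p_0$. For a strictly proper score, it places the threshold for an exact fit within $M$ of $L=|\gamma|/(2\pi\min p_0)$. For von Mises noise this grows exponentially with the concentration.

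\subsection{Dependence on the Kernel}

When $\tau=0$, part (A) of Theorem~\ref{thm:post} still determines the rate. Fix $0<\beta<\pi$. For $b>0$, let $u_b$ be the continuous function on the cylinder $\{|\operatorname{Im}z|\le b\}/2\pi\Z$ that equals $0$ on the arc $[-\beta,\beta]$, equals $1$ on the two boundary circles, and is harmonic elsewhere. Put $\kappa(b)=u_b(\pi)$.

\begin{theorem}[Analytic kernels and the CRPS]\label{thm:kernel}
Let Assumption~\ref{ass:post} hold with $q=1$, and let $k\ne\alpha$. Suppose that $\nu$ is supported on $[-\beta,\beta]$ and has a density bounded away from zero there.
\begin{enumerate}
\item[(A)] If every $a_r$ is positive and $|r|^{-1}\log a_r\to-2b\in(-\infty,0)$, then
\[
\Err_{L,k}=L^{-2/\kappa(b)+o(1)} .
\]
As $b$ varies, the exponent $2/\kappa(b)$ takes every value in $(2,\infty)$.
\item[(B)] For the circular CRPS with $\beta>\pi/2$, and for all large $L$, some $g\in\M_{L,k}$ has $\Err(g)=0$.
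\item[(C)] Every $g\in\M_{L,k}$ satisfies
$\mathbf P\{g(X,\varepsilon)\notin\supp P_X\}\ge w_0(1-\beta/\pi)|\alpha-k|/(L+M)$.
\end{enumerate}
\end{theorem}

The multiquadric kernel of \citet{gneiting}, one of the options in ANGLE, is a multiple of $|1-\delta e^{\iota y}|^{-2\lambda}$ with $0<\delta<1$ and $\lambda>0$. The binomial series shows that it satisfies (A) with $b=\frac12\log(1/\delta)$. By (C), the faster rates reflect a less sensitive score: under every kernel, impossible angles retain probability at least of order $1/L$.

\subsection{A Noise-free Benchmark}

\begin{theorem}\label{thm:identity}
Let $X$ be uniform on $\X=\Sc$, let $Y=X$, and consider the chordal score.
\begin{enumerate}
\item[(A)] For $L\ge1$ we have $\Err_L^{\hI}=0$ and $\Err_L^{\hII}=2/\{\pi(L+1)^2\}$. The least error of a member of $\M_L^{\hII}$ that does not depend on $\varepsilon$ is $4/\{\pi(L+1)\}$.
\item[(B)] As $L\to\infty$,
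\[
L^{4/3}\,\Err_L^{\hIII}\longrightarrow\Big(\frac3\pi\Big)^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)} .
\]
\end{enumerate}
\end{theorem}

In particular, Theorem~\ref{thm:main} fails for head III without some regularity of the conditional law.

\section{Discussion}\label{sec:discussion}

A distribution function on the circle is defined only up to an additive function of the covariates. The sigmoid head fixes that function, the modulo head leaves it free, and the $\mathrm{atan2}$ head also lets it have integer periods. Theorem~\ref{thm:main} shows that, for smooth densities, this freedom accounts for the whole difference between the heads at order $L^{-2}$.

The lower bounds hold for every network that obeys the Lipschitz constraint, whatever its size, noise dimension or training sample. They do not cover discontinuous devices, such as an $\mathrm{atan2}$ head whose planar output passes through the origin, or the self-selecting ensembles of \citet{xiang}. The upper bounds concern function classes, and we do not bound the network size needed to approach them. Estimation and optimization errors are also outside our scope, so the results do not conflict with the good empirical performance of the sigmoid head in \citet{angle}. Choosing $L$ as a function of the sample size, and treating spherical responses, where no distribution function is available, remain open.

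\appendix
\section{Mathematical Proofs}

\subsection{Auxiliary Lemmas}

Subtracting from $G$ a multiple of $2\pi$ that depends on $\varepsilon$, we always assume that $G(x_0,\varepsilon)\in[0,2\pi)$ at a fixed point $x_0$. Then $G$ is locally bounded in $x$, uniformly in $\varepsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Given $G$, set $\Phi(x,y)=1+\E\lfloor(y-G(x,\varepsilon))/2\pi\rfloor$. The integrand has all the properties of an $L$-potential, and its $y$-derivative has unit atoms at $G(x,\varepsilon)+2\pi\Z$. So $\Phi$ is an $L$-potential with $\partial_y\Phi=Q_x$. If $0<G<2\pi$, then $\Phi(x,0)=0$.

Conversely, let $\varepsilon$ be uniform on $(0,1)$ and set $G(x,\varepsilon)=\inf\{y:\Phi(x,y)\ge\varepsilon\}$. By \eqref{eq:cone}, $G$ is $L$-Lipschitz in $x$. For a circular coordinate vector $e_j$ we have $\Phi(x+2\pi e_j,y+2\pi k_j)=\Phi(x,y)$, so $G$ has winding vector $k$. Let $[z]$ denote the truncation of $z$ to $[0,1]$. For $y<y'<y+2\pi$,
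\[
\mathbf P\{G\in(y,y']+2\pi\Z\}=\sum_{n\in\Z}\big([\Phi(x,y')+n]-[\Phi(x,y)+n]\big)=\Phi(x,y')-\Phi(x,y).
\]
Finally, if $\Phi$ is continuous and $\Phi(x,0)=0$, then $\Phi(x,2\pi)=1$ and $0<G<2\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chordal}]
Write $T_j=T(\ell_j)$. These numbers are summable because $T(\ell)=O(\ell^3)$ near zero. Let $\lambda$ be the minimizer and put $z_j=(v_j-\lambda)_+$. The first-order condition is $8\pi\lambda=\sum_jT_jz_j$, so the minimum equals $W:=\sum_jT_jz_jv_j$. Define $f=0$ on $S$ and
\[
f(y)=4z_j\Big\{\frac{\cos((y-y_j)/2)}{\cos(\ell_j/4)}-1\Big\}
\]
on the $j$th gap, whose midpoint is $y_j$. Then $f$ is non-negative and Lipschitz, and $f''$ is a finite measure. The integral of $f$ over the $j$th gap is $T_jz_j$, so $\bar f=4\lambda$.

The measure $\sigma_*=-f''-(f-\bar f)/4$ has mass zero. On the $j$th gap its density is $z_j+\lambda\ge v_j$, with equality if $z_j>0$. It is therefore admissible in \eqref{eq:N}, and $\int f\,d\sigma_*=W$. For $r\ne0$ we have $\widehat\sigma_*(r)=2\pi(r^2-\frac14)f_r=f_r/a_r$, whence
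\[
\|\sigma_*\|^2=\|f\|_*^2=\int f\,d\sigma_*=W .
\]
Every admissible $\sigma$ satisfies $W\le\int f\,d\sigma\le\sqrt W\|\sigma\|$. Hence $N_S(v)^2=W$. Formula \eqref{eq:tau} follows by minimizing a quadratic in $\lambda$.
\end{proof}

\begin{lemma}[Smooth corrections]\label{lem:correction}
Let $p$ be continuous, let $Z=\{p=0\}\subset\X\times\Sc$, and let $v\ge0$ be continuous on $\X\times\Sc$. Then $n(x)=N_x(v(x,\cdot))$ is bounded and measurable. For each $\delta>0$ there is a smooth function $\sigma$ on $\X\times\Sc$ with
\[
\int\sigma(x,y)\,dy=0,\qquad \sigma>v\text{ on }Z,\qquad \int\|\sigma(x,\cdot)\|^2w\,dx\le\int n^2w\,dx+\delta .
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $Z_x$ be the section of $Z$. We first show that $n(x)$ is the infimum of $\|\sigma\|$ over smooth mean-zero functions with $\sigma>v(x,\cdot)$ on $Z_x$. Such functions are admissible in \eqref{eq:N}. Conversely, let $\sigma$ be an admissible measure, and take the Jordan decomposition $\sigma-v\,dy=\mu^+-\mu^-$. The measure $\mu^-$ is carried by the closure of $\{p(x,\cdot)>0\}$. So there are continuous non-negative densities $\mu_i^\pm$ converging weakly to $\mu^\pm$, with the same masses, such that $\mu_i^-=0$ on $Z_x$. The functions
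\[
v+\mu_i^+-\mu_i^-+i^{-1}\{1-2\pi p(x,\cdot)\}
\]
are continuous, have mean zero, are at least $v+1/i$ on $Z_x$, and converge weakly to $\sigma$. Mollifying them slightly proves the claim.

Let $(\sigma_j)$ be uniformly dense among the smooth mean-zero functions on $\Sc$. The set $O_j=\{x:\sigma_j>v(x,\cdot)\text{ on }Z_x\}$ is open, since its complement is the projection of a compact set. By the claim, the $O_j$ cover $\X$, and
\[
n_i(x)=\min\{\|\sigma_j\|:j\le i,\ x\in O_j\}
\]
decreases to $n(x)$. By compactness, $n_i$ is bounded for large $i$. Thus $n$ is bounded and measurable, and we can fix such an $i$ with $\int n_i^2w<\int n^2w+\delta/2$.

Partition $\X$ into Borel sets $E_j\subset O_j$, $j\le i$, on which $n_i=\|\sigma_j\|$. Choose compact sets $E_j'\subset E_j$, and a smooth partition of unity $(\chi_j)$ subordinate to the open cover $O_j\setminus\bigcup_{l\ne j}E_l'$. The function $\sigma=\sum_j\chi_j(x)\sigma_j(y)$ has the first two properties. It equals $\sigma_j$ on $E_j'$, and its norm never exceeds $\max_{j\le i}\|\sigma_j\|$. The third property follows when the sets $E_j\setminus E_j'$ have small enough measure.
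\end{proof}

\begin{lemma}[The function $\rho$]\label{lem:dual}
Let $\nu$ be invariant under rotation by $2\pi/q$.
\begin{enumerate}
\item[(A)] The minimum defining $\rho(t)$ is attained at a law $R_t$ with the same invariance. As $t\downarrow0$, the ratio $\rho(t)/t$ decreases to $\sqrt\tau$.
\item[(B)] Every continuous $f\ge0$ with $\|f\|_*<\infty$ satisfies $t\bar f-\int f\,d\nu\le\|f\|_*\rho(t)$. If $\rho(t)>0$, equality holds for some $f\geq0$ with period $2\pi/q$, $\min f=0$ and $\|f\|_*=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) A minimizer exists by weak compactness, and averaging over the rotations makes it invariant. The function $\rho$ is convex with $\rho(0)=0$, so $\rho(t)/t$ is non-decreasing in $t$. The measure $(R_t-\nu)/t$ is admissible for $N_{\supp\nu}(1/2\pi)$, which gives $\rho(t)/t\ge\sqrt\tau$.

Conversely, an admissible measure has the form $\sigma=U+\mu^+-\mu^-$, with $\mu^\pm\ge0$ and $\mu^-$ carried by $\supp\nu$. Approximate $\mu^-$ weakly by measures $\mu_i^-\le C_i\nu$ of the same mass. To do so, discretize $\mu^-$ and replace each atom by a multiple of the restriction of $\nu$ to a short arc around it. For small $t$, the measure $\nu+t(U+\mu^+-\mu_i^-)$ is a probability measure dominating $tU$. Hence $\lim_{t\downarrow0}\rho(t)/t\le\|U+\mu^+-\mu_i^-\|$, and the right side tends to $\|\sigma\|$.

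(B) The inequality follows from $t\bar f\le\int f\,dR_t$. For equality, put $\sigma=R_t-\nu$ and
\[
f^\circ(y)=\rho(t)^{-1}\sum_{r\ne0}a_r\widehat\sigma(r)e^{\iota ry},\qquad f=f^\circ-\min f^\circ .
\]
Then $\|f\|_*=1$, $f$ has period $2\pi/q$, and $\int f\,d\mu=\langle\sigma,\mu\rangle/\rho(t)$ for $\mu$ of mass zero. Choose $y$ with $f(y)=0$. First-order optimality of $R_t$ in the direction of $tU+(1-t)\delta_y$ gives $\int f\,dR_t\le t\bar f$. Therefore $\rho(t)=\int f\,d\sigma\le t\bar f-\int f\,d\nu$.
\end{proof}

\begin{lemma}[Crossing inequality]\label{lem:cross}
Under Assumption~\ref{ass:post}, let $g\in\M_{L,k}$ and $\gamma=\alpha-k$. Let $f\ge0$ be continuous with period $2\pi/q$ and $\bar f>0$. There is a Lipschitz function $c$ on $\X$ such that, almost everywhere,
\begin{equation}\label{eq:cross}
\frac{\bar f\,|\gamma+\nabla c(x)|}{L+M}\le\E f\big(G(x,\varepsilon)-m(x)\big).
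\end{equation}
The Lebesgue average of the left side over $\X$ is at least $\bar f|\gamma|/(L+M)$. If $\|f\|_*=1$, the right side is at most $\int f\,d\nu+\|Q_x-P_x\|$.
\end{lemma}

\begin{proof}
Let $\Theta(x)=\E\int_0^{G(x,\varepsilon)-m(x)}f(z)\,dz$. Replacing $x$ by $x+2\pi e_j$ changes the upper limit by $-2\pi\gamma_j$, which is a multiple of $2\pi/q$. Hence $c=-\Theta/\bar f-\gamma\cdot x$ is periodic and Lipschitz. Since $G-m$ is $(L+M)$-Lipschitz and $f$ is uniformly continuous, \eqref{eq:cross} holds wherever $c$ is differentiable. The circular components of $\nabla c$ have average zero, which gives the second statement. For the last, the right side of \eqref{eq:cross} equals $\int f\,d\nu+\int f(y-m(x))\,d(Q_x-P_x)(y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Upper bound]
Fix $B=\nabla c-k/2\pi\in\mathcal B^\star$, taking $k=0$ for heads II and III and also $c=0$ for head III. Apply Lemma~\ref{lem:correction} to $v=|J+B|$, and put
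\[
\Phi(x,y)=F(x,y)+c(x)-\frac{k\cdot x}{2\pi}+\frac1L\int_0^y\sigma(x,z)\,dz .
\]
This function has the required periodicity, and
\[
L\,\partial_y\Phi-|\nabla_x\Phi|\ge Lp+\sigma-v-C/L .
\]
By compactness, $\sigma-v$ has a positive lower bound on an open neighbourhood of $Z$, and $p$ has a positive lower bound outside it. So $\Phi$ is an $L$-potential for large $L$. Lemma~\ref{lem:potential} gives a member of $\M_L^\star$ with density $p+\sigma/L$, and its error is $L^{-2}\int\|\sigma(x,\cdot)\|^2w\,dx$. Letting $\delta\to0$ and optimizing over $B$ yields $\limsup L^2\Err_L^\star\le V^\star<\infty$.
\end{proof}

\begin{proof}[Lower bound]
Take $g_L\in\M_L^\star$ with $\Err(g_L)\le\Err_L^\star+L^{-3}\le CL^{-2}$. Let $\Phi$ be its potential, $k$ its winding vector, and $\mu_x=Q_x-P_x$. Write
\[
\Phi=F-\frac{k\cdot x}{2\pi}+c(x)+D(x,y),\qquad\int_0^{2\pi}D(x,y)\,dy=0 .
\]
Here $c$ and $D$ are bounded and periodic, and $\partial_yD=\mu_x$. No estimate below depends on $k$.

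\emph{Step 1: averaging.} Fix smooth, compactly supported probability densities $\varphi_1$ on the interior of $\widetilde\X$ and $\varphi_2$ on $\R$. Put
\[
h=L^{-1/(s+3/4)},\qquad x^h=((1-h)x_E,x_C),
\]
\[
f^h(x,y)=\iint f(x^h+hu,\,y+hz)\,\varphi_1(u)\varphi_2(z)\,du\,dz .
\]
By convexity, $x^h+hu\in\widetilde\X$. For locally bounded $f$, the function $f^h$ is smooth, being a mollification of the extension of $f$ by zero, evaluated at $(x^h,y)$. Since $x\mapsto x^h$ does not increase distances, $\Phi^h$ satisfies \eqref{eq:cone}. Consequently,
\begin{equation}\label{eq:averaged}
\Big|\nabla_xF^h-\frac k{2\pi}+\nabla c^h+\nabla_xD^h\Big|\le Lp^h+\sigma_L,\qquad\sigma_L:=L\,\partial_yD^h .
\end{equation}
The function $\sigma_L(x,\cdot)$ has mean zero and is an average of rotations of the measures $L\mu_{x^h+hu}$. Jensen's inequality, a change of variables, and the uniform continuity and positivity of $w$ give
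\begin{equation}\label{eq:jensen}
\int\|\sigma_L(x,\cdot)\|^2w\,dx\le(1+o(1))L^2\Err(g_L).
\end{equation}

\emph{Step 2: the error terms.} First, $\nabla_xF^h\to J$ uniformly.

Second, the gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, all derivatives of $p$ of order at most $s$ vanish almost everywhere on $Z$. Taylor's formula then gives $Lp^h\le CLh^{s+1}\to0$ almost everywhere on $Z$.

Third, the $r$th Fourier coefficient of $D(x,\cdot)$ is $\widehat\mu_x(r)/(2\pi\iota r)$ for $r\neq0$. Averaging in $y$ multiplies it by a factor of modulus at most $C|hr|^{1-s}$. Averaging in $x$ and then differentiating has $L^2$ operator norm at most $C/h$, by Young's inequality. Hence, by Assumption~\ref{ass:smooth},
\[
\|\nabla_xD^h\|_{L^2}^2\le Ch^{-2s}\int_\X\sum_{r\neq0}r^{-2s}|\widehat\mu_x(r)|^2dx\le Ch^{-2s}L^{-2}\longrightarrow0 .
\]

\emph{Step 3: the sigmoid head.} For head III we also show that $\|\nabla c^h\|_{L^2}\to0$. In this case $c(x)$ is the mean of $y\mapsto\mu_x([0,y])$. Passing to complementary arcs where necessary, we get $|c(x)|\le\sup_I\mu_x(I)$, the supremum being over arcs.

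Let $\Delta=\mu_x(I)>0$ and $\lambda=\Delta/(4\max p)$. Mollify the indicator of the $\lambda/2$-neighbourhood of $I$ at scale $\lambda/2$. This gives a function $f$ with $\mathbf 1_I\le f\le1$ that vanishes at distance more than $\lambda$ from $I$ and satisfies
\[
\|f\|_*\le C\|f^{(s)}\|_{L^2}\le C\lambda^{1/2-s}.
\]
Since $Q_x\ge0$,
\[
\Delta/2=\Delta-2\lambda\max p\le\int f\,d\mu_x\le C\Delta^{1/2-s}\|\mu_x\| .
\]
Thus $|c(x)|\le C\|\mu_x\|^{1/(s+1/2)}$. By the inequalities of Young and Jensen,
\[
\|\nabla c^h\|_{L^2}\le Ch^{-1}L^{-1/(s+1/2)}\longrightarrow0 .
\]

\emph{Step 4: conclusion.} Set $B_L=\nabla c^h-k/2\pi$ for heads I and II, and $B_L=0$ for head III. Then $B_L\in\mathcal B^\star$. By \eqref{eq:averaged} and Steps 2 and 3, there are functions $e_L\ge0$ with $\|e_L\|_{L^2}\to0$ such that
\[
|J+B_L|\le\sigma_L+e_L\quad\text{almost everywhere on }Z .
\]
For almost every $x$, the density $\sigma_L+e_L-p\int e_L\,dy$ is therefore admissible in \eqref{eq:N}. It follows that
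\[
N_x(|J+B_L|)\le\|\sigma_L(x,\cdot)\|+2\sqrt A\int e_L(x,y)\,dy .
\]
Taking $L^2(w)$ norms and using \eqref{eq:jensen}, we obtain $\sqrt{V^\star}\le(1+o(1))L\sqrt{\Err(g_L)}+o(1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
(A) Here $J=\{p_0(-m)-p_0(y-m)\}\nabla m$, which equals $p_0(-m)\nabla m$ on every gap. Apply Theorem~\ref{thm:main}, formula \eqref{eq:tau}, and the homogeneity of $N_x$.

(B) If $p_\eta$ is the noise density, then $p(x,y)=\int_0^\infty r\,p_\eta(re^{\iota y}-x)\,dr$ is smooth. There is no gap for $|x|<r_0$, and one gap of the stated length for $|x|>r_0$. Let $\theta=\arg x$, and let $c_0(x)$ be the mean in $y$ of $F(x,y)-y/2\pi$. Rotation and reflection symmetry give
\[
F(x,y)-c_0(x)=F\big((|x|,0),\,y-\theta\big)+\theta/2\pi .
\]
On the gap, the first term on the right lies in $\frac12+\Z$, so $J=\nabla c_0+\nabla\theta/2\pi$ there. As there are no circular covariates,
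\[
V^{\hI}=V^{\hII}=\inf_c\int_{|x|>r_0}\tau(|x|)\,|\nabla\theta+\nabla c|^2w\,dx .
\]
The cross term integrates to zero on each circle, so $c=0$ is optimal. This gives the formula. The asymptotics follow because $\tau(r)\le2/\pi$ and $\tau(r)\to2/\pi$ as $r_0/r\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:post}}

We begin with a construction. Fix $t$, and let $F_\nu$ and $F_t$ be the right-continuous distribution functions on $\R$ of the periodic extensions of $\nu$ and $R_t$, both vanishing at $0$. Then $|F_t-F_\nu|\le1$. Suppose that $c,\chi\in C^1(\X)$ satisfy
\begin{equation}\label{eq:budget}
0\le\chi\le1,\qquad (L-M)\,t\chi\ge|\gamma+\nabla c|+2\pi|\nabla\chi| ,
\end{equation}
where $L>M$. Define
\[
\Psi(x,z)=(1-\chi(x))F_\nu(z)+\chi(x)F_t(z)+\frac{\gamma\cdot x+c(x)}{2\pi},\qquad\Phi(x,y)=\Psi(x,y-m(x)).
\]
Let $x$ move along a segment at unit speed while $z$ increases at speed $L-M$. Since $R_t\ge tU$, the Stieltjes derivative of $\Psi$ along this path is at least
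\[
\frac{(L-M)t\chi-|\gamma+\nabla c|}{2\pi}-|\nabla\chi|\ge0 .
\]
So $\Psi$ satisfies \eqref{eq:cone} with constant $L-M$, and $\Phi$ satisfies it with constant $L$. The invariance of $\nu$ and $R_t$ makes $\Phi-(y-k\cdot x)/2\pi$ periodic. By Lemma~\ref{lem:potential}, some $g\in\M_{L,k}$ generates $(1-\chi)\nu+\chi R_t$ rotated by $m(x)$, and
\begin{equation}\label{eq:built}
\Err(g)=\rho(t)^2\int\chi^2w\,dx .
\end{equation}

\begin{proof}[Proof of (A)]
For the upper bound take $\chi=1$, $c=0$ and $t=|\gamma|/(L-M)$. For the lower bound let $t=|\gamma|/(L+M)$, assume $\rho(t)>0$, and take the extremal $f$ of Lemma~\ref{lem:dual}(B). Averaging in Lemma~\ref{lem:cross} gives, for every $g\in\M_{L,k}$,
\[
\rho(t)=t\bar f-\int f\,d\nu\le\frac1{\mathrm{vol}(\X)}\int\|Q_x-P_x\|\,dx\le\sqrt{\Err(g)/w_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (B)]
For the lower bound assume $\tau>0$. For $t>0$, the extremal $f$ satisfies $\int f\,d\nu\le t\bar f$ and $\bar f\ge\rho(t)/t\ge\sqrt\tau$. Lemma~\ref{lem:cross} gives
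\[
|\gamma+\nabla c|\le(L+M)\big(t+\|Q_x-P_x\|/\sqrt\tau\big).
\]
By mollification, allowing Lipschitz $c$ does not change $H(\gamma)$. Take $L^2(w)$ norms and let $t\to0$ to get $\Err(g)\ge\tau H(\gamma)/(L+M)^2$.

For the upper bound fix $t>0$, $c\in C^1(\X)$ and a smooth $v>|\gamma+\nabla c|$. The function $\chi=v/\{(L-M)t\}$ satisfies \eqref{eq:budget} for large $L$. By \eqref{eq:built},
\[
\limsup L^2\Err_{L,k}\le(\rho(t)/t)^2\int v^2w\,dx .
\]
Let $t\to0$ and optimize over $v$ and $c$. The limit for head I follows because the lower bound holds for all $k$ and $L$. The minimum over $k$ is attained because $H(\gamma)\ge w_0|\gamma|^2$.
\end{proof}

\begin{proof}[Proof of (C)]
Every probability measure $R$ satisfies $\langle R,\delta_0\rangle\le A=\|\delta_0\|^2$, and $\langle U,\delta_0\rangle=0$. Hence $\langle\delta_0-R_t,\delta_0\rangle\ge tA$, so $\rho(t)\ge t\sqrt A$. The law $(1-t)\delta_0+tU$ gives equality, and therefore $\tau=A$.

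Use the construction in (B) with $t=1$, so that $R_1=U$. Let $v\to|\omega_\gamma|$ in $L^2(w)$ sufficiently slowly as $L\to\infty$. This gives $g_L'\in\M_{L,k}$ whose laws satisfy $L(Q_x'-P_x)\to|\omega_\gamma|(U-P_x)$ in the integrated norm. In particular, $L^2\Err(g_L')\to AH(\gamma)$. Choosing between $g_L$ and $g_L'$ by a fair coin gives another member of $\M_{L,k}$. By the parallelogram law,
\[
\int\|Q_x^L-Q_x'\|^2w\,dx\le2\Err(g_L)+2\Err(g_L')-4\Err_{L,k}=o(L^{-2}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}[Proof of (A)]
By Theorem~\ref{thm:post}(A), it suffices to prove $\rho(t)=t^{1/\kappa(b)+o(1)}$ as $t\to0$. We use the classical two-constants argument and an analogue of the Chebyshev polynomials.

\emph{Step 1: the harmonic measure.} Map the rectangle $(0,\pi)\times(0,b)$ conformally onto a rectangle $(0,\pi)\times(0,\Lambda)$, sending the boundary points $0,\beta,\pi+\iota b,\iota b$ to the corners $0,\pi,\pi+\iota\Lambda,\iota\Lambda$. Such a map $\zeta$ exists for a suitable $\Lambda>0$, and is a homeomorphism of the closures. Its real part is constant on each vertical side and on $[\beta,\pi]$. By reflection, $u_b=\operatorname{Im}\zeta/\Lambda$ on the rectangle. Thus $u_b$ increases on $[\beta,\pi]$, and its maximum on the real axis is $\kappa(b)\in(0,1)$.

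The maximum principle gives $u_b\ge|\operatorname{Im}z|/b$, and then $u_{b'}\le u_b\le(b'/b)u_{b'}$ for $b<b'$. So $\kappa$ is continuous. As $b\to\infty$, $u_b$ decreases to a bounded harmonic function on the infinite cylinder minus the arc, with boundary value zero on the arc. The two ends are removable singularities, so this limit is zero. On the other hand, $1-u_b\le\cos(\pi\operatorname{Im}z/2b)$. Comparing $1-u_b$ with a multiple of $\operatorname{Re}\cosh(\pi(z-\pi)/2b)$ on $\beta\le\operatorname{Re}z\le2\pi-\beta$ gives
\[
1-\kappa(b)\le1/\cosh\{\pi(\pi-\beta)/2b\}\longrightarrow0\qquad(b\to0).
\]
Hence $\kappa$ takes every value in $(0,1)$.

\emph{Step 2: upper bound.} Fix $b'<b$ and an integer $n\ge2$. Let $t$ be small, assume $\rho(t)>0$, and let $f$ be extremal in Lemma~\ref{lem:dual}(B). We have $\min f=0$ and $|f_r|\le\sqrt{a_r}$ for $r\neq0$. So $f$ extends holomorphically to $|\operatorname{Im}z|\le b'$, with a bound independent of $t$. Put $e=\int f\,d\nu$, so that $0<e\le t\bar f\le Ct$.

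On any subinterval of $[-\beta,\beta]$ of length $\lambda$, compare $f$ with a Taylor polynomial of degree $n-2$. Equivalence of norms on these polynomials and the lower bound on the density of $\nu$ give $|f|\le C(e/\lambda+\lambda^{n-1})$ there. With $\lambda=e^{1/n}$, we get $|f|\le Ce^{1-1/n}$ on the arc. The maximum principle for $\log|f|$ now gives $f\le Ce^{1-\kappa'}$ on the real axis, where $1-\kappa'=(1-1/n)(1-\kappa(b'))$. Hence
\[
\rho(t)\le Cte^{1-\kappa'}-e\le Ct^{1/\kappa'} .
\]
Finally, $\kappa'\to\kappa(b)$ as $n\to\infty$ and $b'\uparrow b$.

\emph{Step 3: lower bound.} Fix $b'>b$ and $0<\kappa'<\kappa(b')$, and let $\zeta$ and $\Lambda$ correspond to $b'$. For each integer $n\geq1$, the function $\cos(n\zeta)$ is real on the bottom and on the vertical sides of the rectangle. By Schwarz reflection it extends to a $2\pi$-periodic holomorphic function on $|\operatorname{Im}z|<b'$, real on the real axis and bounded by $e^{n\Lambda}$.

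Let $f=\cos^2(n\zeta)$. Then $|f_r|\le e^{2n\Lambda-b'|r|}$, so $\|f\|_*\le Ce^{2n\Lambda}$. On the arc, $0\le f\le1$. On the gap, $f=\cosh^2(n\Lambda u_{b'})$, so $\bar f\ge c_1e^{2n\Lambda\kappa'}$ with $c_1>0$ independent of $n$. Choose the least $n$ with $tc_1e^{2n\Lambda\kappa'}\ge2$. For small $t$, Lemma~\ref{lem:dual}(B) gives
\[
\rho(t)\ge C^{-1}e^{-2n\Lambda}\ge C^{-1}t^{1/\kappa'} .
\]
Here too $\kappa'$ can be taken arbitrarily close to $\kappa(b)$.
\end{proof}

\begin{proof}[Proof of (B)]
Let $R$ be uniform on two arcs of equal length, centred at $\pm\pi/2$ and contained in $[-\beta,\beta]$. Its odd Fourier coefficients vanish, so $\|U-R\|=0$. For small $t$ we have $\nu+t(U-R)\ge tU$, and thus $\rho(t)=0$. Apply \eqref{eq:built} with $\chi=1$, $c=0$ and $t=|\alpha-k|/(L-M)$.
\end{proof}

\begin{proof}[Proof of (C)]
Apply Lemma~\ref{lem:cross} to continuous functions increasing to the indicator of the gap of $\nu$. Integrate against $w$ and use $w\ge w_0/\mathrm{vol}(\X)$.
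\end{proof}

\subsection{Proof of Theorem~\ref{thm:identity}}

\begin{proof}[Proof of (A)]
The generator $G=x$ gives $\Err_L^{\hI}=0$. Theorem~\ref{thm:post}, with $\tau=2/\pi$ and $M=H(1)=1$, gives the lower bound on $\Err_L^{\hII}$. For a deterministic generator, apply Lemma~\ref{lem:cross} to $f(y)=\|\delta_y-\delta_0\|^2=2|\sin(y/2)|$, whose mean is $4/\pi$.

For the upper bounds, let $G$ have slope $-L$ on an arc of length $2\pi/(L+1)$, and slope $1$ with $G=x\bmod2\pi$ elsewhere. Along this arc, $G-x$ makes one turn at constant speed. A fixed arc therefore gives the error $4/\{\pi(L+1)\}$. A uniformly placed arc gives $Q_x-P_x=(U-\delta_x)/(L+1)$, and so the error $2/\{\pi(L+1)^2\}$.
\end{proof}

\begin{proof}[Proof of (B)]
Let $\mathcal I(\psi)=\int_0^\infty(u\psi^2+\psi'^2)\,du$. The Airy function solves $\Ai''=u\Ai$ and decreases to zero on $[0,\infty)$. Integration by parts shows that its multiples minimize $\mathcal I$ for given $\psi(0)$, so
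\begin{equation}\label{eq:airy}
\mathcal I(\psi)\ge c_*\psi(0)^2,\qquad c_*=-\frac{\Ai'(0)}{\Ai(0)}=3^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)} .
\end{equation}
The same bound holds for the integral over $[0,u_0]$, with $c_*-o(1)$ in place of $c_*$ as $u_0\to\infty$. Indeed, multiplying $\psi$ by a cutoff that falls linearly from $1$ to $0$ on $[u_0/2,u_0]$ increases the square root of that integral by a factor of at most $1+O(u_0^{-3/2})$. We represent $x$ in $[-\pi,\pi]$ and write $\mu_x=Q_x-\delta_x$.

\emph{Lower bound.} Fix a small $\delta>0$. The proof of Lemma~\ref{lem:chordal}, applied to the single gap $(\delta,2\pi-\delta)$, gives a Lipschitz $f\ge0$ that vanishes off this gap and is symmetric about $\pi$. Normalize it by $\int f\,dy=1$. Then $W_\delta:=\|f\|_*^{-2}\to8\pi$ as $\delta\to0$. For $g\in\M_L^{\hIII}$, put
\[
\Xi(y)=\int_0^yf(z)\,dz,\qquad\Theta(x)=\E\,\Xi(G(x,\varepsilon))\in[0,1].
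\]
For almost every $x$ with $|x|<\delta$, we have $|\Theta'(x)|\le L\int f\,dQ_x=L\int f\,d\mu_x$.

For $0<x<\delta$, let $\phi_x(y)=\Xi(y)-\min(y/x,1)$ on $[0,2\pi]$. This is a Lipschitz function on the circle, with $\phi_x\ge\Xi-1$ and $\phi_x(x)=-1$. Since $0<G<2\pi$, it follows that $\int\phi_x\,d\mu_x\ge\Theta(x)$.

For the chordal score, $\|\phi\|_*^2=\int\phi'^2dy-\frac14\int(\phi-\bar\phi)^2dy$. Hence $\|\phi_x\|_*^2=1/x+O_\delta(1)$ and $\langle\phi_x,f\rangle_*=O_\delta(1)$. After normalization, the two test functions have inner product $O_\delta(\sqrt x)$, so the largest eigenvalue of their Gram matrix is $1+O_\delta(\sqrt x)$. Therefore
\[
\|\mu_x\|^2\ge\big(1-O_\delta(\sqrt x)\big)\big\{x\,\Theta(x)^2+W_\delta L^{-2}\,\Theta'(x)^2\big\}.
\]
By reflection, the same holds for $x<0$ with $|x|$ and $1-\Theta$ in place of $x$ and $\Theta$.

Integrate over $|x|<\delta'$ for a small $\delta'<\delta$, substitute $|x|=(W_\delta/L^2)^{1/3}u$, and use the truncated form of \eqref{eq:airy}. Since $w=1/2\pi$ and $\Theta(0)^2+(1-\Theta(0))^2\ge\frac12$, we get
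\[
\liminf L^{4/3}\Err_L^{\hIII}\ge\big(1-O_\delta(\sqrt{\delta'})\big)\frac{c_*W_\delta^{2/3}}{4\pi}.
\]
Letting $\delta'\to0$ and then $\delta\to0$ gives the lower bound $\pi^{-1/3}c_*$.

\emph{Upper bound.} Let $\xi$ be symmetric with a continuous, compactly supported density, and let $\psi(u)=\mathbf P(\xi>u)$. Put $h=(8\pi/L^2)^{1/3}$, so that $(Lh)^{-2}=h/8\pi$. Define
\[
G(x,\xi)=\operatorname{median}\big\{\max(x,0),\ \ \pi-L(x-h\xi),\ \ 2\pi+\min(x,0)\big\}.
\]
For large $L$, this function is $L$-Lipschitz in $x$, equals $\pi$ at $x=\pm\pi$, and takes values in $[0,2\pi]$. Contracting its values slightly towards $\pi$ gives members of $\M_L^{\hIII}$ with arbitrarily close error.

Let $x=hu>0$. For $x\le y<2\pi$ we have $\mathbf P(G>y)=\psi(u+(y-\pi)/(Lh))$. Thus $\mu_x=0$ when $u$ exceeds a fixed constant. Uniformly over the remaining $u$,
\[
\mu_x=(\psi(u)+o(1))(\delta_0-\delta_x)+\frac{2\pi|\psi'(u)|}{Lh}(U-\delta_x)+o(\sqrt h),
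\]
where the last term is measured in total variation. Moreover,
\[
\|\delta_0-\delta_x\|^2=2\sin(x/2),\qquad\|U-\delta_x\|^2=2/\pi,\qquad\langle\delta_0-\delta_x,U-\delta_x\rangle=\sin(x/2).
\]
It follows that $\|\mu_x\|^2=h\{u\psi(u)^2+\psi'(u)^2+o(1)\}$. By symmetry, the total error is $\pi^{-1}h^2\{\mathcal I(\psi)+o(1)\}$. On $[0,\infty)$, take $\psi$ to be $\Ai/(2\Ai(0))$ times smooth decreasing cutoffs tending to one. Then $\mathcal I(\psi)\to c_*/4$. Since $h^2=4\pi^{2/3}L^{-4/3}$, we conclude that $\limsup L^{4/3}\Err_L^{\hIII}\le\pi^{-1/3}c_*$.
\end{proof}

\end{document}
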